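# PivotDial: Minimax Regret for Sequential Search with Tunable Evaluation Fidelity

Claude

*Autonomous unpublished manuscript*

## Abstract

A model cascade with a noisy judge must decide which model to query, how much to spend on judging its answer, and when to stop. Huang, Liu and Shan recently formalized the online version of this problem, in which each of $K$ arms has an unknown noise curve in a reproducing kernel Hilbert space. They gave a regret bound of $\tilde{\mathcal O}(K^4T^{3/4}\sqrt{\gamma_{\sqrt T}})$, where $\gamma$ is the information gain. We propose `PivotDial`, which uses no replicated evaluations and has regret
$$\tilde{\mathcal O}\Big(\min\Big\{\sqrt{KT(1+\gamma_{\lceil T/K\rceil})},\ K^{1/3}T^{2/3}\Big\}\Big)$$
against the optimal adaptive policy. We prove lower bounds that match in both $K$ and $T$, up to logarithmic factors, for the squared-exponential kernel and every Matérn kernel. The algorithm bases its search decisions on studentized scores whose law is known exactly. This turns the search problem into a kernel bandit with known features. We also show that the index rule previously proposed for the oracle problem is not optimal in general.

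## 1 Introduction

LLM cascades query models in turn until an answer is judged good enough. The judge is noisy, and more evaluation compute, or *fidelity*, makes it less so. Huang, Liu and Shan [1] model this as a repeated search problem with unknown mean qualities and unknown fidelity-noise curves. Their algorithm, `DialBandit`, learns the curves from duplicate evaluations bought in about $\sqrt T$ rounds. Its regret bound grows as $T^{3/4}$, and they leave open whether the gap to the kernel-bandit rate $\sqrt{T\gamma_T}$ can be closed.

Closing the gap raises three difficulties. **First**, the fidelities a policy uses depend on earlier scores in the same round. The experiment it performs therefore depends on the unknown parameters. **Second**, standard confidence intervals for adaptively collected data are wider by a factor $\sqrt{\gamma_T}$, which is polynomial in $T$ for Matérn kernels. **Third**, passing errors through a $K$-stage recursion loses powers of $K$.

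One device resolves all three. We replace each score by a *pivot*, a transform that is exactly standard normal and is independent of the sample mean and variance. Our contributions are as follows.

- We prove the regret bound above, with high probability and without auxiliary probes (Theorem 6.5). It needs no Lipschitz conditions and no lower bound on costs. Its $T^{2/3}$ branch needs no kernel.
- We prove matching lower bounds, which also apply to learners that buy replicates (Theorem 6.6).
- We give a three-arm counterexample to the index rule of [1, Theorem 4.1] (Proposition 4.3). Our algorithm therefore plans by dynamic programming.

The table lists the resulting rates, omitting logarithmic factors.

| Noise curves | Upper bound in [1] | Minimax rate (this paper) |
|---|---|---|
| Squared-exponential | $K^4T^{3/4}$ | $\sqrt{KT}$ |
| Matérn, $\nu\ge1$ | $K^4T^{\frac34+\frac1{8\nu+4}}$ | $K^{\frac{\nu}{2\nu+1}}T^{\frac{\nu+1}{2\nu+1}}$ |
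| Matérn, $\nu<1$ | $K^4T^{\frac34+\frac1{8\nu+4}}$ | $K^{1/3}T^{2/3}$ |
| Bounded and monotone | none | $K^{1/3}T^{2/3}$ |

## 2 Related Work

The closest work is [1], whose model we adopt. Four other lines of research are relevant.

**Online sequential search.** Learning in Pandora's box [2] was studied in [3, 4], and Liu et al. [5] obtained $\tilde{\mathcal O}(\sqrt{nT})$ regret for $n$ boxes. Recent work extends this rate to broad classes of problems with $n$ unrelated distributions [6–8]. With $N$ fidelities per arm, bounds of this kind lead to the tradeoff $\sqrt{KNT}+T/N$, and hence to the exponent $2/3$ of our kernel-free bound. They do not share information across fidelities, which our faster rates require.

**Kernel bandits and reinforcement learning.** The standard optimistic analysis gives $\tilde{\mathcal O}(\gamma_T\sqrt T)$ regret [9]. Valko et al. [10] reach $\tilde{\mathcal O}(\sqrt{T\gamma_T})$ by making the design independent of the noise, and Scarlett et al. [11] prove lower bounds with bump functions. Multi-stage problems can be harder. For general Sobolev MDPs with scalar states and actions and $\nu\ge1$, the minimax exponent is $(\nu+5/2)/(2\nu+3)$ [12]. We show that tunable-fidelity search has the smaller bandit exponent.

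**Search with several inspection modes.** A choice of inspection mode makes a box a bandit superprocess, and index rules for superprocesses are known to fail in general [13, 14]. Proposition 4.3 exhibits this failure in the Gaussian model of [1].

**Pivots and experimental design.** Our pivots are the self-starting control-chart statistics of Hawkins [15] and Quesenberry [16]. Exploration by a log-determinant barrier is due to Foster et al. [17], and has been applied to policies in [18]. Our oracle-based solver and epoch induction follow [19, 20]. The new step is to run the search policy on pivots and to show that the resulting loss is of second order.

## 3 Problem Formulation

There are $K\ge2$ arms and $T\ge K$ rounds.

**Observation model.** In round $t$, arm $i$ has an independent latent quality $Q_{t,i}\sim\mathcal N(\mu_i,\kappa_i^2)$. A probe at fidelity $\alpha\in[0,1]$ returns $Y\sim\mathcal N(Q_{t,i},\sigma_i^2(\alpha))$. The learner knows $\kappa_i$, but not $\mu_i\in[0,1]$ or the curve $\sigma_i^2$.

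**Posterior score.** Call $a=(i,\alpha)$ a *cell*, and put
$$\mu(a)=\mu_i,\qquad v(a)=\kappa_i^2+\sigma_i^2(\alpha),\qquad s(a)=\kappa_i^2/\sqrt{v(a)}.$$
The *standardized observation* $Z=(Y-\mu(a))/\sqrt{v(a)}$ is standard normal. The posterior score is
$$S=\lambda\,\mathbb E[Q_{t,i}\mid Y]=\lambda\big(\mu(a)+s(a)Z\big).$$
We rescale costs so that $\lambda=1$.

**Sequential policy and search costs.** A policy adaptively probes at least one arm, and each arm at most once. It then returns one of the probed arms. A probe of cell $a$ has known cost $c(a)=c_i^{\rm g}+c^{\rm e}(\alpha)$.

**Single-round utility.** The utility $U_t$ is the posterior score of the returned arm minus the total cost $C_t$. In [1] the learner is instead credited with the largest posterior score among the probed arms. That can only increase $U_t$, and it leaves the oracle value unchanged. We prove upper bounds for our convention and lower bounds for theirs, so all results hold for both.

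**Definition 3.1 (Regret).** Let $W^*$ be the supremum of expected utility over all policies that know the parameters. With $\mathcal F_t$ the history through round $t$,
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(W^*-\mathbb E[U_t\mid\mathcal F_{t-1}]\big).$$

**Standing regularity assumptions.** Each $\sigma_i^2:[0,1]\to[0,\Sigma_{\max}]$ is nonincreasing, and $0<\kappa_{\min}\le\kappa_i\le\kappa_{\max}$. Both cost components are nonnegative, $c(a)\le c_{\max}$, and $c^{\rm e}$ is continuous and nondecreasing.

The *kernel assumption* adds that $\|\sigma_i^2\|_{\mathcal H_k}\le B$ for a known kernel with $k(\alpha,\alpha)\le1$. Its information gain is
$$\gamma_n=\sup_{\alpha_1,\dots,\alpha_n}\tfrac12\log\det\big(I+[k(\alpha_j,\alpha_l)]_{j,l\le n}\big).$$
All these bounds are known to the learner. The notation $\tilde{\mathcal O}$ hides them, together with powers of $\log(KT/\rho)$, where $\rho$ is the failure probability.

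Set $\zeta=2\sqrt{\log(2K)}$ and $\bar S=1+\kappa_{\max}\zeta$. For $K$ standard normals, Jensen's inequality gives $\mathbb E\max_hZ_h^2\le4\log(K\,\mathbb Ee^{Z^2/4})\le\zeta^2$. Hence the largest absolute score in a round has $L^2$ norm at most $\bar S$, and $-c_{\max}\le W^*\le\bar S$.

## 4 Oracle Policy

**Standardized policies.** A *standardized policy* sees $Z$ instead of $Y$, and may randomize. An oracle can convert between $Y$ and $Z$, so standardized policies have supremum value $W^*$. Let $A$ be the returned cell, $Z_A$ its standardized observation, and $C$ the total cost. Let $q_\pi$ be the law of $A$ under $\pi$, and write $\langle q,f\rangle=\mathbb E_{A\sim q}f(A)$.

**Lemma 4.1 (Linearity).** *Under a standardized policy $\pi$, the law of $(A,Z_A,C)$ does not depend on the unknown parameters, and the value of $\pi$ is*
$$W(\pi)=\mathbb E_\pi[\mu(A)+s(A)Z_A-C].\tag{1}$$
*Define $\hat W$ by (1) with arbitrary functions $\hat\mu,\hat s$ of the cell. If $|\hat\mu-\mu|\le e_1\omega$ and $|\hat s-s|\le e_2\omega$ pointwise, then*
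$$|\hat W(\pi)-W(\pi)|\le(e_1+\zeta e_2)\sqrt{\langle q_\pi,\omega^2\rangle}.$$

*Proof.* Each probe reveals a fresh standard normal, whatever the parameters. The inequality follows from Cauchy–Schwarz and $\mathbb EZ_A^2\le\zeta^2$. □

**Fidelity grid.** Fix $\eta\in(0,1]$. Consider the levels $(\eta/K)(1+\eta)^j$ for $j=0,1,\dots$, up to the first that is at least $c^{\rm e}(1)$. For each level, put into $\mathcal A$ the largest fidelity whose evaluation cost does not exceed it, if there is one. Let $\mathcal C=[K]\times\mathcal A$, so that $|\mathcal C|=\mathcal O((K/\eta)\log(K/\eta))$. Let $\Pi$ be the set of standardized policies that use only cells in $\mathcal C$, and put $W_{\mathcal A}^*=\max_{\pi\in\Pi}W(\pi)$.

**Lemma 4.2 (Grid Error).** $W^*-W^*_{\mathcal A}\le\eta(1+\bar S+c_{\max})$.

See Appendix A.1 for the proof.

**Planning.** For functions $f,g$ on $\mathcal C$, let `Plan`$(f,g)$ be a policy in $\Pi$ maximizing $\mathbb E[f(A)+g(A)Z_A-C]$. It is obtained from the recursion $V(z,\emptyset)=z$ and
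$$V(z,\mathcal U)=\max\Big\{z,\ \max_{a=(i,\alpha)\in\mathcal U\times\mathcal A}\mathbb E\,V\big(\max\{z,f(a)+g(a)Z\},\,\mathcal U\setminus\{i\}\big)-c(a)\Big\},\tag{2}$$
started at $(-\infty,[K])$.

The index rule of [1, Theorem 4.1] instead chooses, at baseline $z$, a fidelity maximizing the one-step gain $\mathbb E(S-z)^+-c(a)$. This ignores the value of an accurate score for later decisions.

**Proposition 4.3 (The Index Rule Is Not Optimal).** *There is an instance with three identical arms, a linear noise curve and a linear evaluation cost on which this rule has value strictly below $W^*$.*

The proof is in Appendix D.2. A learner that follows the rule on this instance has linear regret.

## 5 `PivotDial` for Online Learning

The algorithm runs in epochs of doubling length. Each epoch constructs a model from the previous epoch's data, plans a policy, and executes it on pivots. There are two modes.

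- **Kernel mode.** Use $\eta=\sqrt{K/T}$ and features $\phi_{(i,\alpha)}=e_i\otimes(1,k(\alpha,\cdot))/\sqrt2$. Put $\Gamma=10K(\gamma_{n_0}+\log(1+n_0))$, where $n_0=\lceil T/K\rceil$.
- **Kernel-free mode.** Use $\eta=(K/T)^{1/3}$ and orthonormal features $\phi_a=e_a$. Put $\Gamma=|\mathcal C|\log(1+2T)$, and set $B=0$ below.

In both modes $\|\phi_a\|\le1$, and we work in the finite-dimensional span of the features. Put $\bar v=\max\{1,\kappa_{\max}^2+\Sigma_{\max}\}$ and
$$\delta=\frac{\rho}{10|\mathcal C|T},\qquad L=\log\frac1\delta,\qquad \beta_0=(2B+8\bar v)L,\qquad \beta=\bar S+\beta_0\Big(1+\frac\zeta{\kappa_{\min}}\Big).$$
Finally, let $\ell=\lceil L\rceil+2$, $n_m=2^m$ and $\varepsilon_m=4\beta\sqrt{\Gamma/n_m}$. Every epoch that starts has $n_m\le2T$.

> **Algorithm 1** `PivotDial`
>
> For $m=1,2,\dots$, until $T$ rounds have been played:
> 1. *Model construction.* Compute $(\hat\mu_m,\hat s_m)$ from epoch $m-1$ by (3), with $\hat\mu_1=\hat s_1=0$. Discard all stored observations.
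> 2. *Planning.* Compute $p_m$ by Algorithm 2 with input $(\hat\mu_m,\hat s_m,n_m,\varepsilon_m)$.
> 3. *Execution.* For each cell, play $\ell$ *warm-up rounds* that probe only this cell and return it. Then play $n_m$ *main rounds* of $p_m$, giving it the pivot (4) in place of each $Z$.

### 5.1 Phase 1: model construction

For a policy $p$ and an epoch length $n$, define
$$\Lambda_p=I+n\sum_{a\in\mathcal C}q_p(a)\phi_a\phi_a^\top,\qquad \omega_p^2(a)=\phi_a^\top\Lambda_p^{-1}\phi_a.$$
Both are known to the learner, by Lemma 4.1.

At the end of epoch $m$, let $N_a$ be the number of observations of cell $a$ in that epoch. Let $y^\mu_a$ be their sample mean and $y^v_a$ their unbiased sample variance. With $p=p_m$ and $n=n_m$, set for $f\in\{\mu,v\}$ and $a=(i,\alpha)$
$$\hat f_{m+1}(a)=\phi_a^\top\Lambda_p^{-1}\sum_{a'\in\mathcal C}nq_p(a')\phi_{a'}y^f_{a'},\qquad \hat s_{m+1}(a)=\frac{\kappa_i^2}{\sqrt{\max\{\hat v_{m+1}(a),\kappa_i^2\}}}.\tag{3}$$
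We write $\hat W_m$ for (1) evaluated with $(\hat\mu_m,\hat s_m)$.

### 5.2 Phases 2 and 3: planning and execution

**Planning.** Algorithm 2 builds a mixture of policies that is nearly optimal for the estimated model and informative about its competitors. A mixture is executed by drawing one component afresh in each round.

> **Algorithm 2** `Design`$(\hat\mu,\hat s,n,\varepsilon)$
>
> Start with $p=$ `Plan`$(\hat\mu,\hat s)$ and repeat:
> 1. Let $\pi=$ `Plan`$(\hat\mu+\frac{\varepsilon n}{\Gamma}\omega_p^2,\ \hat s)$.
> 2. If $\hat W(\pi)+\frac{\varepsilon n}{\Gamma}\langle q_\pi,\omega_p^2\rangle\le\hat W(p)+2\varepsilon$, return $p$.
> 3. Otherwise replace $p$ by $(1-\frac1{4n^2})p+\frac1{4n^2}\pi$.

**Execution.** Suppose a probe yields the $j$-th observation $Y_j$ of its cell in the current epoch, where $j\ge3$. Let $\bar Y_j$ be the mean of $Y_1,\dots,Y_j$. The pivot is
$$G_j=\Phi^{-1}(H_j(X_j)),\qquad X_j=\frac{\sqrt j\,(Y_j-\bar Y_j)}{\big(\sum_{l\le j}(Y_l-\bar Y_j)^2\big)^{1/2}}.\tag{4}$$
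Here $\Phi$ is the standard normal distribution function. The distribution function $H_j$ has density proportional to $(1-x^2/(j-1))^{(j-4)/2}$ on $|x|<\sqrt{j-1}$. Every decision in a main round, including which arm to return, uses only pivots and the policy's own randomness.

## 6 Theoretical Analysis

**Analysis roadmap.** We first show that pivots separate the search trajectory from the estimation noise (Lemma 6.1). This gives fixed-design confidence intervals (Lemma 6.2), which control the planned policy (Lemma 6.3). We then bound the loss from acting on pivots (Lemma 6.4) and sum over epochs. Statements about an epoch are conditional on all earlier epochs.

### 6.1 Estimation and planning stability

The *transcript* of a main round lists its probed cells, their pivots and the returned cell. Let $\mathcal G$ be generated by the epoch's transcripts and by each cell's vector of warm-up observations, centered and scaled to unit length.

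**Lemma 6.1 (Exact Decoupling).** *(i) The transcripts of epoch $m$ are i.i.d., with the law obtained by running $p_m$ on true standardized observations. (ii) Given $\mathcal G$, the counts $N_a$ are fixed, and the variables $y_a^\mu,y_a^v$ $(a\in\mathcal C)$ are mutually independent, with*
$$y_a^\mu\sim\mathcal N\big(\mu(a),v(a)/N_a\big),\qquad (N_a-1)\,y_a^v/v(a)\sim\chi^2_{N_a-1}.$$

**Lemma 6.2 (Concentration).** *For each completed epoch $m$, with probability at least $1-5|\mathcal C|\delta$,*
$$|\hat W_{m+1}(\pi)-W(\pi)|\le\beta\sqrt{\langle q_\pi,\omega_{p_m}^2\rangle}\qquad\text{for all }\pi\in\Pi.$$

Let $\mathcal E$ be the *clean event* that this holds in all completed epochs. Put $\Delta(\pi)=W^*_{\mathcal A}-W(\pi)$.

**Lemma 6.3 (Planning Stability).** *Algorithm 2 stops after at most $8n_m^2$ updates. On $\mathcal E$, every epoch satisfies $\Delta(p_m)\le6\varepsilon_m$.*

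The proofs are in Appendices B.2, C.1 and C.2.

### 6.2 Regret bound

In a main round $t$, let $A_t$ be the returned cell, $Z_t$ its true standardized observation and $G_t$ its pivot.

**Lemma 6.4 (Pivot Overhead).** *In each epoch, with probability at least $1-\delta$, the sum over its main rounds satisfies*
$$\Big|\sum_ts(A_t)(Z_t-G_t)\Big|\le\tilde{\mathcal O}\big(|\mathcal C|+\sqrt{KT}\big).$$

The $j$-th pivot of a cell differs from the true standardized observation by about $j^{-1/2}$. Given what the policy sees, however, the mean difference is only of order $1/j$. This is why we can afford about $\sqrt{KT}$ cells. See Appendix B.3 for the proof.

**Theorem 6.5 (Regret Bound).** *Fix $\rho\in(0,1)$. Under the standing assumptions, each of the following holds with probability at least $1-\rho$.*

*(i) Under the kernel assumption, `PivotDial` in kernel mode has*
$$\mathrm{Reg}_T\le\tilde{\mathcal O}\Big(\sqrt{KT\,(1+\gamma_{\lceil T/K\rceil})}\Big).$$

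*(ii) `PivotDial` in kernel-free mode has $\mathrm{Reg}_T\le\tilde{\mathcal O}(K^{1/3}T^{2/3})$.*

*With $\rho=1/(KT)$, the same bounds hold for $\mathbb E\,\mathrm{Reg}_T$.*

Both bounds are known in advance, so the learner can select the better mode.

*Proof sketch.* Epoch $m$ loses $\mathcal O(n_m\varepsilon_m)$ to planning and $\tilde{\mathcal O}(n_m\eta)$ to the grid. It loses $\tilde{\mathcal O}(K/\eta+\sqrt{KT})$ to the warm-up and the pivots. The total is $\tilde{\mathcal O}(\sqrt{\Gamma T}+\eta T+K/\eta+\sqrt{KT})$. Appendix C.3 gives the full proof.

### 6.3 Lower bound

Here the learner may also buy auxiliary evaluations after each round, as `DialBandit` does. Re-evaluating a response costs $c^{\rm e}(\alpha)$, and evaluating a new one costs $c(a)$. These costs are subtracted from the utility.

**Theorem 6.6 (Lower Bound).** *Suppose $\mathcal H_k$ contains a positive, nonincreasing Lipschitz function. There are model constants and a constant $c_k>0$, depending only on $k$, such that the following holds for all $T\ge K\ge2$ and every learner.*

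*(i) Some instance has $\mathbb E\,\mathrm{Reg}_T\ge c_k\sqrt{KT}$.*

*(ii) If $k$ is Matérn with smoothness $\nu>0$, and $\bar\nu=\max\{\nu,1\}$, then some instance has*
$$\mathbb E\,\mathrm{Reg}_T\ge c_k\,K^{\frac{\bar\nu}{2\bar\nu+1}}\,T^{\frac{\bar\nu+1}{2\bar\nu+1}}.$$

*The instances satisfy the kernel assumption. As required in [1], their noise curves and costs are also uniformly Lipschitz and bounded away from zero.*

See Appendix D.3 for the proof.

The squared-exponential kernel has polylogarithmic $\gamma_n$ [9], and Matérn kernels have $\gamma_n=\tilde{\mathcal O}(n^{1/(2\nu+1)})$ (Appendix A.2). Theorems 6.5 and 6.6 therefore give all the rates in the table. For its last row, use the instances with $\nu=1$.

**Discussion and limitations.** First, the informal Proposition I.2 of [1] asserts regret $\Omega(T\sqrt{\gamma_M/M})$ for learners with at most $M$ auxiliary labels. `PivotDial` uses none, so that assertion does not hold. Since $\kappa_i$ is known, ordinary observations already identify $\sigma_i^2$.

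Second, the algorithm makes $\mathcal O(T^2)$ calls to the offline planner, and we treat Gaussian integrals as exact. Recursion (2) ranges over $2^K$ subsets. When costs are bounded below, as in [1], $K^{\mathcal O(\sqrt{\log K}\log T)}$ subsets suffice (Appendix A.3). We do not claim running time polynomial in $K$.

Third, the exactness of the pivots relies on the Gaussian model. We assume known $\kappa_i$, as does the main theorem of [1], and we report no experiments.

## 7 Conclusion

We determined the minimax regret of sequential search with tunable fidelity, up to logarithmic factors, for squared-exponential, Matérn and general monotone noise curves. Running the search on pivots gives every policy a known experimental design at small cost, and no replication is needed. Whether the same rates can be attained in polynomial time remains open.

## A Grid, information gain and planning

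### A.1 Proof of Lemma 4.2

We use Blackwell's garbling argument. Take a standardized policy $\pi$ with $W(\pi)\ge-c_{\max}$, so that $\mathbb E_\pi C\le\bar S+c_{\max}$. Every fidelity $\alpha$ has a grid point $\alpha^+\ge\alpha$ with $c^{\rm e}(\alpha^+)\le(1+\eta)c^{\rm e}(\alpha)+\eta/K$.

When $\pi$ asks for $a=(i,\alpha)$, probe $a^+=(i,\alpha^+)$ and observe $Z$. Give $\pi$ the value $Z'=rZ+\sqrt{1-r^2}\,\xi$, where $r=s(a)/s(a^+)\le1$ and $\xi$ is a fresh standard normal. Return the arm that $\pi$ returns.

The value $Z'$ is standard normal. The residual $Z-rZ'$ has mean zero given everything $\pi$ sees during the round. So the conditional mean of $s(a^+)Z$ is $s(a)Z'$, and the expected returned score is unchanged. The expected cost rises by at most $\eta\,\mathbb E_\pi C+\eta$. Take the supremum over $\pi$. □

### A.2 Information gain

**Lemma A.1.** *For $n\le2T$ and every $p\in\Pi$, we have $n\langle q_p,\omega_p^2\rangle\le\log\det\Lambda_p\le\Gamma$.*

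*Proof.* The left side equals $\operatorname{tr}(I-\Lambda_p^{-1})$, and $1-1/x\le\log x$. This proves the first inequality. The second is immediate in kernel-free mode.

In kernel mode, $\Lambda_p$ has one diagonal block per arm. Fix an arm and put $g=\gamma_{n_0}+\log(1+n_0)$. Starting from $M_0=I$, let $M_j=M_{j-1}+\phi_j\phi_j^\top$, where $\phi_j$ maximizes $\phi^\top M_{j-1}^{-1}\phi$ over the arm's features. Write $M=M_{n_0}$.

The Gram matrix of the $\phi_j$ is half the sum of the all-ones matrix and a kernel matrix. Since $\log\det(I+\cdot)$ is monotone and subadditive on positive semidefinite matrices, $\log\det M\le2g$. Using $x\le2\log(1+x)$ on $[0,1]$, every feature $\phi$ of the arm satisfies
$$\phi^\top M^{-1}\phi\le\frac1{n_0}\sum_{j\le n_0}\phi_j^\top M_{j-1}^{-1}\phi_j\le\frac{2\log\det M}{n_0}\le\frac{4g}{n_0}.$$
Let $I+\Sigma$ be the arm's block of $\Lambda_p$, and let $w$ be the sum of $nq_p(a)$ over its cells. By concavity,
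$$\log\det(I+\Sigma)\le\log\det(M+\Sigma)\le\log\det M+\operatorname{tr}(M^{-1}\Sigma)\le2g+4gw/n_0.$$
The weights $w$ sum over arms to $n\le2Kn_0$, so the total is at most $10Kg=\Gamma$. □

**Matérn kernels.** The Matérn RKHS on $[0,1]$ is the Sobolev space $H^{\nu+1/2}([0,1])$, with an equivalent norm (see, e.g., [12, Section 3]). The same space is the RKHS on $[0,1]$ of
$$k'(x,y)=\sum_{j\in\mathbb Z}(1+j^2)^{-\nu-1/2}\cos(j(x-y)).$$
By Aronszajn's inclusion theorem [21], $Ck'-k$ is then positive semidefinite for some constant $C$. The terms with $|j|\le J$ form a kernel of rank $2J+1$, and the remaining terms have diagonal $\mathcal O(J^{-2\nu})$. Hence $\gamma_n=\mathcal O(J\log(1+n)+nJ^{-2\nu})$. Taking $J=\lceil n^{1/(2\nu+1)}\rceil$ gives the known bound used in Section 6.3.

### A.3 Truncated planning

Suppose all probes cost at least $c_{\min}>0$, and consider the optimal policy in $\Pi$ given by (2). From a state with baseline $z$ and some arm left, its value is at least $z^+-c_{\max}$. Its expected final score is at most $z^++\bar S$. So its expected remaining cost is at most $\bar S+c_{\max}$.

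Put $h=\lceil2(\bar S+c_{\max})/c_{\min}\rceil$. Applying Markov's inequality repeatedly, the policy makes more than $jh$ probes with probability at most $2^{-j}$. By Cauchy–Schwarz, stopping it after $h\lceil2\log_2T\rceil$ probes loses at most $2\bar S/T$.

We may therefore restrict $\Pi$ and (2) to this depth. The restricted class is closed under mixtures, so the analysis is unchanged except for an extra $2\bar S/T$ in Lemma 4.2.

## B Pivots

### B.1 A single cell

Let $Z_1,Z_2,\dots$ be i.i.d. standard normal. For $j\ge2$, write
$$Z_{1:j}=\bar Z_j\mathbf 1+R_ju_j,$$
where $R_j\ge0$ and $u_j$ is a unit vector orthogonal to $\mathbf 1$. By rotational invariance, $\bar Z_j\sim\mathcal N(0,1/j)$, $R_j\sim\chi_{j-1}$ and $u_j$ are independent, and $u_j$ is uniform. Thus, with $r_j=\mathbb ER_j$,
$$\mathbb E[Z_{1:j}\mid u_j]=r_ju_j.\tag{5}$$
Jensen's inequality and the identity $r_jr_{j+1}=j-1$ give
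$$(j-1)/\sqrt j\le r_j\le\sqrt{j-1}.\tag{6}$$

The statistic $X_j$ in (4) is invariant under location and scale, so it equals $\sqrt j$ times the last coordinate of $u_j$. For $j\ge3$ we have the orthogonal decomposition
$$u_j=\sqrt{1-\tfrac{X_j^2}{j-1}}\;(u_{j-1},0)+\frac{X_j}{\sqrt{j-1}}\cdot\frac{(-1,\dots,-1,j-1)}{\sqrt{j(j-1)}}.\tag{7}$$
So $X_j/\sqrt{j-1}$ is one coordinate of a uniform unit vector in $\mathbb R^{j-1}$, and $u_{j-1}$ is the direction of the other coordinates. It follows that:

- $X_j$ has distribution function $H_j$ and is independent of $u_{j-1}$.
- $u_j$ and $(u_{j-1},G_j)$ determine each other.
- The pivots $G_{\ell+1},G_{\ell+2},\dots$ are i.i.d. standard normal and independent of $u_\ell$.

Also, $R_jX_j/\sqrt{j-1}$ is standard normal, and $R_j$ is independent of $X_j$. Hence $\mathbb EX_j^2=1$. By Jensen's inequality, the even moments of $X_j$ are at most those of a standard normal. Being symmetric, $X_j$ is therefore sub-Gaussian with variance proxy 1.

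Split $r_ju_j$ into its last coordinate and a revision of the earlier ones:
$$\psi_j=r_jX_j/\sqrt j,\qquad \xi_j=(r_ju_j)_{1:j-1}-r_{j-1}u_{j-1}.$$

**Lemma B.1.** *For $j\ge3$:*

*(i) $\mathbb E|\psi_j-G_j|\le7/j$.*

*(ii) $\mathbb E[\xi_j\mid u_{j-1}]=0$ and $\|\xi_j\|\le(1+|X_j|+X_j^2)/\sqrt{j-1}$.*

*Proof.* (i) The pivot $G_j$ is an increasing function of $X_j$. So $\mathbb E|X_j-G_j|$ is the 1-Wasserstein distance between their laws. Stein's lemma [22, Lemma 2.4] bounds this distance by the supremum of $|\mathbb E[f'(X_j)-X_jf(X_j)]|$ over $C^1$ functions $f$ with $|f'|\le1$.

Let $h$ be the density of $X_j$, and put $\tau(x)=(j-1-x^2)/(j-2)$. Then $(\tau h)'(x)=-xh(x)$, and $\tau h$ vanishes at both endpoints. Integration by parts gives $\mathbb E[X_jf(X_j)]=\mathbb E[\tau(X_j)f'(X_j)]$. Therefore
$$\mathbb E|X_j-G_j|\le\mathbb E|1-\tau(X_j)|=\frac{\mathbb E|X_j^2-1|}{j-2}\le\frac2{j-2}\le\frac6j.$$
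By (6), $\mathbb E|\psi_j-X_j|\le1/j$.

(ii) The first claim follows from (5) and the tower property. By (7),
$$\|\xi_j\|\le|r_j-r_{j-1}|+\frac{r_jX_j^2}{j-1}+\frac{r_j|X_j|}{\sqrt{j(j-1)}}.$$
By (6), $r_j\le\sqrt{j-1}$ and $0\le r_j-r_{j-1}\le1/\sqrt{j-1}$. □

### B.2 Proof of Lemma 6.1

Each arm is probed at most once per round, and latent qualities are independent. We may therefore generate the epoch from independent i.i.d. standard normal sequences $(Z_{a,j})_{j\ge1}$, one for each cell. The $j$-th probe of cell $a$ returns $\mu(a)+\sqrt{v(a)}Z_{a,j}$. We add the index $a$ to the notation of Appendix B.1.

(i) The pivots $G_{a,j}$ with $j>\ell$ are i.i.d. standard normal and independent of the vectors $u_{a,\ell}$. Each probe reads an unread pivot, selected using only earlier pivots and the policy's randomness. The pivot it reads is thus a fresh standard normal.

(ii) Fix integers $(j_a)_{a\in\mathcal C}$ and consider the event that $N_a=j_a$ for all $a$. This event is determined by the policy's randomness and $(u_{a,j_a})_a$. On the event, so are all the variables generating $\mathcal G$. The policy's randomness and $(u_{a,j_a})_a$ are jointly independent of $(\bar Z_{a,j_a},R_{a,j_a})_a$. So on this event, conditioning on $\mathcal G$ leaves the joint law of the latter variables unchanged. Finally,
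$$y_a^\mu=\mu(a)+\sqrt{v(a)}\,\bar Z_{a,N_a},\qquad (N_a-1)y_a^v=v(a)R_{a,N_a}^2.$$
The argument also applies to an epoch cut short during its main rounds, since the schedule is deterministic. □

### B.3 Proof of Lemma 6.4

Let $w_{a,j}=s(a)$ if the $j$-th observation of cell $a$ is returned in a main round, and $w_{a,j}=0$ otherwise. The vectors $w_a\in\mathbb R^{N_a}$ and $u_{a,N_a}$ are $\mathcal G$-measurable, and $\sum_a\|w_a\|^2\le\kappa_{\max}^2T$.

Telescoping $\langle w_{a,1:j},r_ju_{a,j}\rangle$ over $j$ gives $\sum_ts(A_t)(Z_t-G_t)=\mathrm I+\mathrm{II}+\mathrm{III}$, where
$$\begin{aligned}
\mathrm I&=\sum_a\Big(\bar Z_{a,N_a}\langle w_a,\mathbf 1\rangle+(R_{a,N_a}-r_{N_a})\langle w_a,u_{a,N_a}\rangle\Big),\\
\mathrm{II}&=\sum_a\sum_{\ell<j\le N_a}\langle w_{a,1:j-1},\xi_{a,j}\rangle,\\
\mathrm{III}&=\sum_a\sum_{\ell<j\le N_a}w_{a,j}(\psi_{a,j}-G_{a,j}).
\end{aligned}$$
Each of the following three bounds holds with probability at least $1-\delta/3$.

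**Term I.** Condition on $\mathcal G$ and apply Lemma 6.1(ii). A centered $\chi$ variable is sub-Gaussian with variance proxy 1, because the norm is a 1-Lipschitz function of a Gaussian vector [23]. So $\mathrm I$ is centered and sub-Gaussian with proxy at most $2\sum_a\|w_a\|^2$. Thus $|\mathrm I|=\mathcal O(\sqrt{TL})$.

**Term II.** Order the probes of the main rounds in time. Use the filtration generated by the vectors $u_{a,\ell}$, the policy's randomness and the pivots read so far. When the $j$-th observation of cell $a$ is requested, its earlier observations belong to finished rounds. So $w_{a,1:j-1}$ and $u_{a,j-1}$ are known, while $X_{a,j}$ is fresh.

By Lemma B.1(ii), $\mathrm{II}$ is a sum of at most $KT$ martingale differences. Each is bounded by $\kappa_{\max}(1+|X_{a,j}|+X_{a,j}^2)$, and so has conditional sub-exponential norm $\mathcal O(1)$. Bernstein's inequality for martingales gives $|\mathrm{II}|=\mathcal O(\sqrt{KTL}+L)$.

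**Term III.** We have
$$|\mathrm{III}|\le\kappa_{\max}\sum_{a\in\mathcal C}\sum_{j=3}^T|\psi_{a,j}-G_{a,j}|.$$
These summands are independent. Their means total at most $7|\mathcal C|\log T$, by Lemma B.1(i). Each is at most $|X_{a,j}|+|G_{a,j}|$. So with probability at least $1-\delta/6$, all lie below a threshold of order $\sqrt L$. A multiplicative Chernoff bound for the summands truncated at this threshold gives $|\mathrm{III}|=\mathcal O(|\mathcal C|\log T+L^{3/2})$. □

## C Proof of the regret bound

### C.1 Proof of Lemma 6.2

Write $\Lambda=\Lambda_{p_m}$, $\omega=\omega_{p_m}$ and $d_a=n_mq_{p_m}(a)$.

**Counts.** By Lemma 6.1(i), the number of main rounds that return cell $a$ is binomial with mean $d_a$. With probability at least $1-\delta$, it is at least $d_a-\sqrt{2d_aL}\ge d_a/2-L$. Adding the warm-up, with probability at least $1-|\mathcal C|\delta$,
$$N_a-1\ge d_a/2\quad\text{for all }a.$$
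This event lies in $\mathcal G$. Condition on $\mathcal G$ and assume that it holds.

**Bias.** Each $f\in\{\mu,v\}$ has the form $f(a)=\langle\theta,\phi_a\rangle$. The matrix $\Lambda$ is block diagonal, with one block per arm in kernel mode and one per cell in kernel-free mode. In either mode, $\theta$ can be chosen with norm at most $\sqrt2(B+\bar v)$ on each block.

Fix $a$ and put $x_{a'}=d_{a'}\phi_a^\top\Lambda^{-1}\phi_{a'}$. Then
$$\hat f_{m+1}(a)-f(a)=-\phi_a^\top\Lambda^{-1}\theta+\sum_{a'}x_{a'}\big(y^f_{a'}-f(a')\big).$$
The first term involves only one block, so its absolute value is at most $\sqrt2(B+\bar v)\omega(a)$.

**Noise.** The coefficients satisfy
$$\sum_{a'}\frac{x_{a'}^2}{N_{a'}-1}\le2\sum_{a'}d_{a'}(\phi_a^\top\Lambda^{-1}\phi_{a'})^2\le2\omega^2(a).$$
We now use Lemma 6.1(ii). For $f=\mu$, the noise term is centered Gaussian with variance at most $2\bar v\omega^2(a)$. Its absolute value is at most $2\sqrt{\bar vL}\,\omega(a)$ with probability at least $1-2\delta$.

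For $f=v$, it has the law of $\sum_lb_l(g_l^2-1)$, with $g_l$ independent standard normals and $\|b\|^2\le2\bar v^2\omega^2(a)$. For $|x|<1/2$ we have $\log\mathbb Ee^{x(g_l^2-1)}\le x^2/(1-2|x|)$. The sub-gamma tail bound [23] then bounds the absolute value by
$$2\|b\|\sqrt L+2\|b\|_\infty L\le4\sqrt2\,\bar vL\,\omega(a)$$
with probability at least $1-2\delta$.

A union bound gives $|\hat f_{m+1}-f|\le\beta_0\omega$ on $\mathcal C$ for both choices of $f$. The map $x\mapsto\kappa_i^2/\sqrt{\max\{x,\kappa_i^2\}}$ is $1/(2\kappa_i)$-Lipschitz, so $|\hat s_{m+1}-s|\le\beta_0\omega/\kappa_{\min}$. Apply Lemma 4.1. □

### C.2 Proof of Lemma 6.3

**Termination.** Let $\Psi(p)=\hat W(p)+(\varepsilon/\Gamma)\log\det\Lambda_p$. Initially $\Psi\ge\max\hat W$. By Lemma A.1, $\Psi\le\max\hat W+\varepsilon$ always.

Both $\hat W(p)$ and $\Lambda_p$ are affine under mixing. If the stopping test fails, the derivative of $\Psi$ at $p$ towards $\pi$ is
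$$\hat W(\pi)-\hat W(p)+\frac{\varepsilon n}\Gamma\langle q_\pi-q_p,\omega_p^2\rangle>\varepsilon,$$
again by Lemma A.1. Along the segment, the second derivative is at least $-(\varepsilon/\Gamma)\|\Lambda_\pi-\Lambda_p\|_F^2\ge-4\varepsilon n^2$. Each update therefore raises $\Psi$ by at least $\varepsilon/(8n^2)$, so there are at most $8n^2$ updates.

**Guarantee at termination.** Put $\hat\Delta_m(\pi)=\max\hat W_m-\hat W_m(\pi)$. The planner maximizes the left side of the stopping test, so the test holds for every $\pi\in\Pi$. Hence
$$\hat\Delta_m(p_m)\le2\varepsilon_m,\qquad\langle q_\pi,\omega_{p_m}^2\rangle\le\frac{\Gamma}{n_m\varepsilon_m}\big(2\varepsilon_m+\hat\Delta_m(\pi)\big).\tag{8}$$

**Induction.** We claim that on $\mathcal E$,
$$|\hat W_m(\pi)-W(\pi)|\le\varepsilon_m+\Delta(\pi)/4\qquad\text{for all }\pi\in\Pi.\tag{9}$$
For $m=1$, the left side is at most $\bar S\le\varepsilon_1$. Suppose (9) holds for $m$. Then $|\max\hat W_m-W^*_{\mathcal A}|\le\varepsilon_m$, and so $\hat\Delta_m(\pi)\le2\varepsilon_m+\frac54\Delta(\pi)$. By Lemma 6.2, (8) and the AM–GM inequality,
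$$|\hat W_{m+1}(\pi)-W(\pi)|\le\tfrac14\sqrt{\varepsilon_m\big(2\varepsilon_m+\hat\Delta_m(\pi)\big)}\le\tfrac18\big(3\varepsilon_m+\hat\Delta_m(\pi)\big)\le\tfrac58\varepsilon_m+\tfrac5{32}\Delta(\pi).$$
Since $\frac58\varepsilon_m\le\varepsilon_m/\sqrt2=\varepsilon_{m+1}$, the claim follows.

Finally, (8) and (9) give
$$W^*_{\mathcal A}-3\varepsilon_m\le\hat W_m(p_m)\le W^*_{\mathcal A}-\tfrac34\Delta(p_m)+\varepsilon_m.$$
Thus $\Delta(p_m)\le6\varepsilon_m$. □

### C.3 Proof of Theorem 6.5

We first compare realized and conditional utilities.

**Lemma C.1.** *Consider a fixed number, at most $T$, of rounds adapted to a filtration. Suppose that, given the past, each round has the law of a standardized policy, with returned score $S_t$, cost $C_t$ and value $W^*-\Delta_t$. With probability at least $1-\delta$,*
$$\Big|\sum_t(W^*-S_t+C_t)-\sum_t\Delta_t\Big|\le\frac12\sum_t\Delta_t+\tilde{\mathcal O}(\sqrt{KT}).$$

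*Proof.* Write $\mathbb E_t$ for expectation given the past, and note that $\Delta_t\ge0$. We have $|S_t|\le1+\kappa_{\max}\max_{h\le K}|Z_h|$ for conditionally standard normal $Z_h$. So $S_t$ has conditional sub-Gaussian norm $\mathcal O(\bar S)$, and $|\sum_t(S_t-\mathbb E_tS_t)|=\tilde{\mathcal O}(\sqrt T)$ with probability at least $1-\delta/2$.

The cost satisfies $0\le C_t\le Kc_{\max}$ and $\mathbb E_tC_t\le\bar S+c_{\max}+\Delta_t$. For $x\in(0,1]$, the inequality $e^y\le1+y+y^2$ for $y\le1$ gives
$$\mathbb E_t\exp\Big(\pm\frac{x(C_t-\mathbb E_tC_t)}{Kc_{\max}}\Big)\le\exp\Big(\frac{x^2\,\mathbb E_tC_t}{Kc_{\max}}\Big).$$
Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-\delta/2$,
$$\Big|\sum_t(C_t-\mathbb E_tC_t)\Big|\le x\sum_t\mathbb E_tC_t+\frac{Kc_{\max}\log(4/\delta)}x.$$
Take $x=\frac12\sqrt{K/T}$. □

**One epoch.** Let $\mathrm{Reg}^{(m)}$ be the regret of the main rounds of epoch $m$. The sums below range over those rounds. Given $\mathcal F_{t-1}$, the learner's behavior in round $t$ is a policy in the true instance, and hence equivalent to a standardized policy. Lemma C.1 gives
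$$\mathrm{Reg}^{(m)}\le2\sum_t(W^*-U_t)+\tilde{\mathcal O}(\sqrt{KT}).$$
Put $\tilde U_t=\mu(A_t)+s(A_t)G_t-C_t$. Lemma 6.4 gives
$$\sum_t(W^*-U_t)\le\sum_t(W^*-\tilde U_t)+\tilde{\mathcal O}(|\mathcal C|+\sqrt{KT}).$$
By Lemma 6.1(i), the $\tilde U_t$ are i.i.d. copies of the utility of $p_m$. Lemma C.1, applied with the filtration of the transcripts, gives
$$\sum_t(W^*-\tilde U_t)\le\tfrac32n_m\big(W^*-W(p_m)\big)+\tilde{\mathcal O}(\sqrt{KT}).$$
On $\mathcal E$, Lemmas 4.2 and 6.3 give $W^*-W(p_m)\le6\varepsilon_m+\eta(1+\bar S+c_{\max})$. The warm-up rounds add regret at most $\ell|\mathcal C|(\bar S+c_{\max})$.

**Total regret.** The failure probability is at most $(5|\mathcal C|+3)\delta$ per epoch, and so at most $\rho$ overall. There are $\mathcal O(\log T)$ epochs, with $\sum_mn_m\le4T$ and $\sum_mn_m\varepsilon_m=\mathcal O(\beta\sqrt{\Gamma T})$. Therefore
$$\mathrm{Reg}_T\le\tilde{\mathcal O}\big(\sqrt{\Gamma T}+\eta T+K/\eta+\sqrt{KT}\big).$$
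In kernel mode, $\eta T=K/\eta=\sqrt{KT}$, which gives (i). In kernel-free mode, $\Gamma=\tilde{\mathcal O}(K/\eta)$ and $\eta=(K/T)^{1/3}$, which gives (ii).

Each round has regret at most $2\bar S+Kc_{\max}$. So $\rho=1/(KT)$ gives the bounds in expectation. □

## D Counterexample and lower bounds

### D.1 The value of a more accurate score

Consider identical arms with mean $1/2$, $\kappa_i=1$, scales $s(\alpha)\in[s_-,1]$ for some $s_->0$, and probe costs in $[4,5]$. Throughout this appendix we subtract $1/2$ from all scores.

Let $V(z)$ be the optimal value with baseline $z$ and a given positive number of arms left. Put
$$F(x)=\mathbb EV(xZ),\qquad f_0=\mathbb E(-5-s_-Z)^+>0.$$

**Lemma D.1.** *Stopping is optimal whenever $z\ge-2$. On $[0,1]$, the function $F$ is nondecreasing and 1-Lipschitz, with values in $[0,1]$. For $s_-\le x\le x'$, we have $F(x')-F(x)\ge f_0(x'-x)$.*

*Proof.* From a baseline $z\ge-2$, each probe raises the baseline by at most $\mathbb E(sZ+2)^+\le2.4$ in expectation. It costs at least 4, so stopping is optimal.

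The function $V$ is a supremum of convex, nondecreasing, 1-Lipschitz functions, so it has the same three properties. Also $V(z)\ge\max\{z,-5\}$, since one can stop or probe once. Hence $F$ is convex, nonnegative and 1-Lipschitz, with $F(0)=0$ and $F(s_-)\ge f_0$. By convexity, its slope beyond $s_-$ is at least $F(s_-)/s_-\ge f_0$. □

### D.2 Proof of Proposition 4.3

Take three such arms with $\sigma^2(\alpha)=3-\alpha$. Then $s(\alpha)=(4-\alpha)^{-1/2}$, and we may take $s_-=1/2$. Let $c_i^{\rm g}=4$ and $c^{\rm e}(\alpha)=\tau\alpha$, where $\tau=f_0(s(1)-s(0))/3$. Let $V$ and $F$ refer to one remaining arm.

Consider a state with two arms left and baseline $z$. Probing at fidelity $\alpha$ and then acting optimally has value
$$\mathbb EV(\max\{z,s(\alpha)Z\})-4-\tau\alpha.$$
As $z\to-\infty$, this tends to $F(s(\alpha))-4-\tau\alpha$. By Lemma D.1, fidelity 1 beats fidelity 0 by at least $2\tau$ in the limit.

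The one-step gain is $\mathbb E(s(\alpha)Z-z)^+-4-\tau\alpha$. Its derivative in $\alpha$ is $\Phi'(z/s(\alpha))s'(\alpha)-\tau$. For sufficiently negative $z$, the gain is positive and this derivative is negative on all of $[0,1]$.

So there is $z_0<0$ such that, for every $z\le z_0$, the index rule probes at fidelity 0 and loses at least $\tau$. Whatever fidelity it uses first, it reaches such a state with probability at least $\Phi(2z_0)$. Its value is therefore at most $W^*-\tau\Phi(2z_0)$. □

### D.3 Proof of Theorem 6.6

**A base instance in which all first probes tie.** Take $K$ identical arms as in Appendix D.1, with a positive, nonincreasing Lipschitz curve $\sigma_0^2\in\mathcal H_k$. For a Matérn kernel, take $\sigma_0^2(\alpha)=3-\alpha$. Put $s_0=(1+\sigma_0^2)^{-1/2}$ and $s_-=s_0(0)$.

Let $c_i^{\rm g}=1$ and $c^{\rm e}=3+g$, for a continuous $g:[0,1]\to[0,1]$ to be chosen. Write $F_g$ for the function $F$ with $K-1$ arms left.

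By Lemma D.1, we need only consider policies that stop at any baseline of at least $-2$. Each score falls below $-2$ with probability at most $\Phi(-2)<1/40$. So such policies make at most $1/39$ probes after the first, in expectation. It follows that $|F_g-F_{g'}|\le\|g-g'\|_\infty/39$ on $[0,1]$.

The map $g\mapsto F_g\circ s_0$ is thus a contraction of the continuous functions from $[0,1]$ to $[0,1]$. Let $g$ be its fixed point. Then $c^{\rm e}$ is nondecreasing and Lipschitz, with a constant independent of $K$. Every first probe, followed by optimal play, has the same value:
$$F_g(s_0(\alpha))-4-g(\alpha)=-4=:W_0^*.$$

**Alternatives.** We keep these costs and define $D$ alternatives. Alternative $d$ differs from the base only on a set $\mathcal R_d$ of cells of a single arm. The sets $\mathcal R_d$ are disjoint.

*For (i),* let $D=K$ and $\mathcal R_d=\{d\}\times[0,1]$. Raise $\mu_d$ by $\epsilon=\frac14\sqrt{K/T}$. Consider a standardized policy that is optimal for the base and probes arm $d$ first. It returns arm $d$ with probability at least $39/40$. So the optimal value satisfies $W_d^*\ge W_0^*+\vartheta\epsilon$, with $\vartheta=39/40$.

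*For (ii),* we use bumps as in [11]. Fix a smooth $h:\mathbb R\to[0,1]$, supported in $(0,1)$, with maximum 1. For an integer $J\ge1$, let $D=KJ$ and $\mathcal R_{(i,j)}=\{i\}\times(\frac{j-1}J,\frac jJ)$. In alternative $(i,j)$, set
$$\sigma_i^2(\alpha)=3-\alpha-\epsilon\,h(J\alpha-j+1),\qquad\epsilon=\frac{J^{-\bar\nu}}{2\|h'\|_\infty}.$$
This curve takes values in $[1,3]$ and has slope in $[-\frac32,-\frac12]$. Fourier scaling gives $\|h(J\cdot)\|_{H^{\nu+1/2}}\le J^\nu\|h\|_{H^{\nu+1/2}}$. So the curve's RKHS norm is bounded independently of $J$.

The derivative of $x^{-1/2}$ has absolute value in $[\frac1{16},\frac12]$ on $[1,4]$. Hence the bump raises $s$ by at most $\epsilon$ everywhere, and by at least $\epsilon/16$ at its peak. Probing the peak first and applying Lemma D.1 gives $W_d^*\ge W_0^*+\vartheta\epsilon$, now with $\vartheta=f_0/16$.

**Regret under an alternative.** Let $T_d\le T$ count the rounds whose search probes $\mathcal R_d$. In instance $d$, given the past, the learner's search is equivalent to a standardized policy. Scored with the base parameters, that policy has value at most $W_0^*$.

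Switching to the parameters of $d$ changes only the score of a probe in $\mathcal R_d$. That score rises by $\epsilon$ in case (i), and by at most $\epsilon Z^+$ in case (ii). The probe is chosen before $Z$ is seen, and $\mathbb EZ^+<0.4$. Thus, even when the learner is credited with the largest score,
$$\mathbb E_d\,\mathrm{Reg}_T\ge\epsilon\,(\vartheta T-\mathbb E_dT_d).\tag{10}$$

**Number of evaluations.** Let $M$ count all evaluations, including auxiliary ones, and let $M_d$ count those in $\mathcal R_d$. In the base instance, a round's score is at most the sum of $Z^+$ over its probes. Each evaluation costs at least 3, and each round pays at least 1 for generation. Therefore
$$\mathbb E_0\,\mathrm{Reg}_T\ge-4T+T+(3-0.4)\,\mathbb E_0M.$$
If $\mathbb E_0M\ge5T/4$, this is at least $T/4$, and both claims follow because $T\ge K$. So assume that $\sum_d\mathbb E_0M_d\le5T/4$.

**Change of measure.** Add each latent quality to the recorded history when its response is first evaluated. In case (i), each evaluated response of arm $d$ contributes KL divergence $\epsilon^2/2$. In case (ii), each evaluation in $\mathcal R_d$ compares Gaussians with equal means and variances $x,y$ satisfying $1\le y\le x\le y+\epsilon$. It contributes at most $(x/y-1)^2/4\le\epsilon^2/4$.

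In both cases the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_d)\le\frac12\epsilon^2\,\mathbb E_0M_d$. By Pinsker's inequality and $T_d\le M_d$,
$$\mathbb E_dT_d\le\mathbb E_0M_d+\tfrac12T\epsilon\sqrt{\mathbb E_0M_d}.$$
Averaging (10) over $d$ and using Jensen's inequality,
$$\max_d\mathbb E_d\,\mathrm{Reg}_T\ge\epsilon T\Big(\vartheta-\frac5{4D}-\epsilon\sqrt{T/D}\Big).\tag{11}$$

**Conclusion.** In case (i), the bracket in (11) is at least $\frac{39}{40}-\frac58-\frac14=\frac1{10}$. The regret is therefore at least $\sqrt{KT}/40$.

In case (ii), take $J=\lceil C_0(T/K)^{1/(2\bar\nu+1)}\rceil$. Then $D\ge C_0$ and $\epsilon\sqrt{T/D}\le C_0^{-\bar\nu-1/2}$. For a large enough constant $C_0$, the bracket is at least $\vartheta/2$. The regret is then at least
$$\tfrac12\vartheta\epsilon T=\Omega\Big(K^{\frac{\bar\nu}{2\bar\nu+1}}\,T^{\frac{\bar\nu+1}{2\bar\nu+1}}\Big).\qquad\square$$
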